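# The Frontier of Local Regret in Context-Adaptive Stream Mining, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A context-adaptive stream miner sees several types of context, calls one classifier per instance, and observes only that classifier's loss. Ideally it would do nearly as well as the best classifier on every interval of every context type. These sets overlap, so exploration for one set is paid for by others. We determine, up to logarithmic factors, which combinations of such local guarantees a single learner can achieve. A promise bounds the regret to a given classifier on a given set of contexts by a budget of at least one. For a fixed sequence of contexts or i.i.d. contexts, and without smoothness assumptions, a finite list of promises can be kept if and only if deterministic control functions satisfy one explicit inequality per promise. One efficient algorithm keeps every such list within logarithmic factors, with high probability, against adversarial losses and without knowing the context distribution. As a consequence, square-root regret on every value of $D$ binary context types costs a factor $\tilde\Theta(D^{1/4})$ in the worst case over long streams.**

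***Index Terms*—Stream mining, context-adaptive learning, contextual bandits, multi-group regret, Pareto frontier.**

## I. Introduction

Instances in a data stream often come with side information such as location, time and data type. The best classifier can depend on all of these contexts, but learning it for every context vector suffers from the curse of dimensionality. Tekin, Canzian and van der Schaar [1] proposed to learn from one type of context at a time. Their algorithm, ACAP, keeps a partition for each type. It explores whenever a deterministic control function indicates that a cell containing the current instance is under-explored.

This design raises a question that a bound on total regret does not answer. Each instance belongs to one cell of every type, so an exploratory call made for one cell harms the others that contain the instance. Which levels of performance can be offered to all cells at once, and where should the learner explore to deliver them?

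We answer this question for arbitrary sets of contexts. A *promise* $(S,k,B)$ states that the regret to classifier $k$ on the contexts in $S$ is at most $B\ge1$. Let $\mu$ be the expected counting measure of the contexts, which are assumed independent across time. Up to logarithmic factors in the budgets, a finite list of promises can be kept exactly when there are functions $\gamma_1,\dots,\gamma_K$ of the context, with values in $[0,1]$, such that every promise satisfies

$$\int_S\Big(\sum_{j\ne k}\gamma_j(x)+\mathrm I\big(\gamma_k(x)<1/B\big)\Big)\,d\mu(x)\le B. \tag{1}$$

Here $\gamma_j(x)$ measures how strongly classifier $j$ is explored at $x$. The first term is the cost of exploring the other classifiers. The second counts the instances that the promise gives up because its own classifier is explored too little.

The necessity of (1) shows that every learner, however adaptive, is matched within logarithmic factors by deterministic control functions. For sufficiency, our algorithm finds suitable controls online. Thus, up to logarithmic factors, adversarial losses are no harder than stationary ones, and knowing the contexts in advance does not help.

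We consider one learner that can call every classifier directly, and do not treat the forwarding between learners in [1]. Our benchmark also differs from theirs, as explained in Section III.

Section II reviews related work and Section III formulates the problem. Section IV presents the algorithm, and Section V proves the converse. Section VI gives applications to context types, and Section VII concludes.

## II. Related Work

Work following [1] assumes that each action depends on a few relevant types of context and bounds the total regret [2], [3]. We make no relevance assumption and control the regret on each set separately.

When all classifiers' losses are observed, sleeping-expert algorithms give regret $\tilde O(\sqrt n)$ on every listed set with $n$ arrivals [4], [5]. Recent work on multi-group learning studies faster rates and oracle efficiency under this feedback [6], [7]. Blum and Lykouris [8] give upper bounds for overlapping groups under one-sided feedback.

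With bandit feedback, Daniely, Gonen and Shalev-Shwartz [9] show that square-root regret on all time intervals is impossible. Luo et al. [10] give interval bounds tuned to a chosen length. The burden that exploration places on different populations is studied in [11], [12].

The closest result is Lattimore's Pareto frontier [13]. For stochastic bandits without contexts, the attainable regrets $B_k$ to the individual arms are described, up to constants and lower-order terms, by $B_k\ge\min\{T,\sum_{j\ne k}T/B_j\}$. This is essentially the case of (1) with a single set. We are not aware of an earlier characterization for overlapping sets.

| | [4], [5] | [8] | [9], [10] | [13] | This work |
|---|---|---|---|---|---|
| Feedback | full | one-sided | bandit | bandit | bandit |
| Sets | arbitrary | arbitrary | time intervals | whole stream | arbitrary |
| Characterizes all budget lists | no | no | no | yes | up to logarithms |

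TABLE I. Comparison with related work on local regret.

Our algorithm combines known tools: Prod with multiple learning rates [5], implicit exploration [14], [15], an optimistic shift in the spirit of Exp3.P [16], and online load balancing with an exponential potential [17]. The converse uses standard changes of measure [13], [16]. Its new ingredient is a halving argument that extracts one set of control functions from an arbitrary learner, valid for all sets of contexts simultaneously.

## III. Problem Formulation

### A. Contexts, classifiers and losses

There are $K\ge2$ classifiers and $T\ge2$ time slots. In slot $t$:

1. The environment chooses a context $x_t\in\mathcal X$ and losses $\ell_t\in[0,1]^K$, possibly depending on the past.
2. The learner sees $x_t$ and calls a classifier $a_t$.
3. The learner observes $\ell_t(a_t)$.

The space $\mathcal X$ is any measurable space. In [1], $\mathcal X=[0,1]^D$, and the loss corresponds to half the sum of the error indicator and the calling cost. Classifiers are black boxes whose outputs are available only by calling them.

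We write $J=\lceil\log_2T\rceil+1$ and $\kappa=\lceil\log_2K\rceil$. The symbol $\mathrm I(\cdot)$ denotes an indicator.

### B. The regret of learning

The *local regret* to classifier $k$ on a measurable set $S\subseteq\mathcal X$ is

$$R_t(S,k)=\sum_{t'\le t}\mathrm I(x_{t'}\in S)\big(\ell_{t'}(a_{t'})-\ell_{t'}(k)\big).$$

Small local regret on $\{x:x^d\in C\}$ for all $k$ means that the learner nearly attains the best accuracy of any classifier on that cell.

The benchmark in [1] instead follows, at each instance, the type reporting the highest marginal accuracy. That rule can be worse than ignoring the contexts. For example, take $D=10$, the two constant classifiers, and a label equal to 1 with probability $0.6$. Given label 1, let $x$ be a uniformly random unit vector. Given label 0, let it be uniform on $\{0,1\}^{10}$. Then

$$\mathrm P(y=0\mid x^d=1)=10/13>27/37=\mathrm P(y=1\mid x^d=0).$$

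The rule predicts 0 whenever $x\ne0$. Its accuracy is therefore below $0.4$, while always predicting 1 gives $0.6$. Local regret bounds exclude such behavior.

### C. Promises and control functions

A *list* consists of $N$ promises $(S_i,k_i,B_i)$ with $B_i\ge1$. The list *at scale* $\lambda\ge1$ has budgets $\lambda B_i$. For $\gamma\in[0,1]^K$, put

$$c_k(\gamma,B)=\sum_{j\ne k}\gamma_j+\mathrm I(\gamma_k<1/B).$$

*Definition 1:* **Support.** A measurable control $\gamma:\mathcal X\to[0,1]^K$ *supports* $(S,k,B)$ under a measure $\mu$ if $\int_Sc_k(\gamma(x),B)\,d\mu\le B$. It supports a list if it supports every promise in it.

Increasing a budget preserves support. Support *on the stream* refers to the counting measure of the realized contexts $x_1,\dots,x_T$.

### D. Learning with a known context distribution

For the converse, the contexts are independent, and

$$\mu(S)=\sum_{t=1}^T\mathrm P(x_t\in S).$$

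This includes i.i.d. contexts and every fixed sequence. A *stationary environment* is a measurable map $\theta:\mathcal X\to[0,1]^K$. Given the contexts, its losses are independent Bernoulli variables with means $\theta_k(x_t)$. These are classification streams with zero calling costs: take fair random labels, and let classifier $k$ err exactly when $\ell_t(k)=1$.

*Definition 2:* **Keeping a promise.** A learner *keeps* $(S,k,B)$ if $\mathrm E_\theta R_T(S,k)\le B$ in every stationary environment. The learner may know the laws of all contexts.

## IV. Adaptively Learning Where to Explore

### A. The BEV algorithm

*Balanced Exploration and Voting* (BEV) first chooses a control for the current slot, protecting promises that have used much of their budgets. Promises whose classifiers are sufficiently explored then vote on the action. The algorithm runs in epochs with scales $s=1,2,4,\dots$.

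> **Initialize an epoch.** For all $i$, set $b_i=sB_i$, $\eta_i=1/(16b_i)$, $w_i=1$ and $z_i=0$.
>
> In slot $t$, let $\mathcal A=\{i:x_t\in S_i\}$.
>
> **Balance.** Let $f_i^j(u)=u$ if $k_i\ne j$, and $f_i^j(u)=\mathrm I(u<1/b_i)$ if $k_i=j$. For $j=1,\dots,K$ in turn, choose
> $$\gamma_j\in\arg\min_{u\in[0,1]}\sum_{i\in\mathcal A}e^{z_i/4}f_i^j(u)/b_i,$$
> and add $f_i^j(\gamma_j)/b_i$ to $z_i$ for each $i\in\mathcal A$.
>
> **Vote.** Let $\mathcal V=\{i\in\mathcal A:\gamma_{k_i}\ge1/b_i\}$. If $\mathcal V$ is empty, call any classifier and skip Update. Otherwise draw $a_t$ from
> $$p_k\propto\sum_{i\in\mathcal V:\,k_i=k}\eta_iw_i.$$
>
> **Update.** With $0/0=0$, set
> $$y_k=\frac{\ell_t(a_t)\mathrm I(a_t=k)}{p_k+\gamma_k}-\gamma_k,\qquad r_k=\sum_jp_jy_j-y_k.$$
> Multiply $w_i$ by $1+\eta_ir_{k_i}$ for each $i\in\mathcal V$.
>
> **Restart.** If $\sum_{i=1}^Ne^{z_i/4}>2N$, double $s$ and begin a new epoch.

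Fig. 1. Pseudocode of BEV.

Each minimum is attained at zero or at one of the numbers $1/b_i$. Apart from restarts, a slot with $A$ active promises takes $\tilde O(K(A+1))$ arithmetic operations.

Since $\sum_jf_i^j(\gamma_j)=c_{k_i}(\gamma,b_i)$, the quantity $b_iz_i$ is the total cost charged to promise $i$ in the current epoch.

### B. Analysis of the regret of BEV

We bound the number of restarts and the regret within an epoch separately. Fix $\delta\in(0,1)$ and put

$$\Gamma=\ln(2NJ/\delta).$$

*Lemma 1:* **Restarts.** If some control supports the list at scale $\lambda$ on the stream, an epoch with $s\ge\lambda$ never triggers a restart. In particular, there are at most $J$ epochs.

*Proof:* Let $\gamma^*$ be the supporting control, and let $\Phi=\sum_ie^{z_i/4}$. Since $e^u-1\le2u$ on $[0,1]$, balancing step $j$ of slot $t$ increases $\Phi$ by at most

$$\frac12\sum_{i\in\mathcal A}e^{z_i/4}\frac{f_i^j(\gamma_j)}{b_i}\le\frac12\sum_{i\in\mathcal A}e^{z_i/4}\frac{f_i^j(\gamma_j^*(x_t))}{b_i}.$$

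Sum over the steps of the epoch so far, and bound each earlier value of $z_i$ by its current value. The total cost of $\gamma^*$ to promise $i$ is at most $b_i$. Hence $\Phi-N\le\Phi/2$, so $\Phi\le2N$.

The zero control supports every list at scale $2^{J-1}\ge T$, which gives the last claim. ∎

The next lemma shows that a voting promise pays only for exploration of the *other* classifiers.

*Lemma 2:* **Regret in a voting slot.** Let $i\in\mathcal V$, $k=k_i$, $\eta=\eta_i$ and $G=\sum_{j\ne k}\gamma_j$. Then $|\eta r_k|\le1/8$. Conditionally on everything before the draw of $a_t$,

$$\mathrm E\left[\frac{\exp\big(\eta(\ell_t(a_t)-\ell_t(k))\big)}{1+\eta r_k}\right]\le e^{2\eta G}.$$

*Proof:* Write $a=a_t$, $\ell_j=\ell_t(j)$, $X=\ell_a-\ell_k$ and $q=1-p_k$. Then $r_k=\rho+q\gamma_k-h$, where

$$h=\sum_{j\ne k}p_j\gamma_j\le\min(q,G),\qquad
\rho=\begin{cases}p_a\ell_a/(p_a+\gamma_a),&a\ne k,\\-q\ell_k/(p_k+\gamma_k),&a=k.\end{cases}$$

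We have $|\rho|\le1/\gamma_k$ and $|q\gamma_k-h|\le q$. Because $i$ votes, $\eta\le\gamma_k/16$. Therefore $|\eta r_k|\le1/8$.

Let $V=q\big(1+\ell_k/(p_k+\gamma_k)\big)$. Direct calculation gives

$$\mathrm E(X-\rho)=\sum_{j\ne k}\frac{p_j\ell_j\gamma_j}{p_j+\gamma_j}-\frac{q\ell_k\gamma_k}{p_k+\gamma_k}.$$

Consequently $\mathrm E(X-r_k)\le2G-\gamma_kV$. The second moments satisfy

$$\mathrm EX^2\le q\le V,\qquad \mathrm E\rho^2\le q+\frac{p_kq^2\ell_k^2}{(p_k+\gamma_k)^2}\le V,\qquad \mathrm Er_k^2\le4V.$$

For $|u|,|v|\le1/2$,

$$\frac{e^u}{1+v}\le\frac{1+u+u^2}{1+v}=1+u-v+\frac{u^2-uv+v^2}{1+v}\le1+u-v+3(u^2+v^2).$$

Take $u=\eta X$ and $v=\eta r_k$. The expectation in the lemma is at most

$$1+2\eta G-\eta\gamma_kV+15\eta^2V\le1+2\eta G\le e^{2\eta G}.\qquad∎$$

*Lemma 3:* **Regret in an epoch.** With probability at least $1-\delta$, for every promise $i$ and every initial segment of every epoch, the regret to $k_i$ on $S_i$ during that segment is at most $42\Gamma b_i$.

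*Proof:* The weights remain positive by Lemma 2. Their sum remains $N$, because $\sum_{i\in\mathcal V}\eta_iw_ir_{k_i}$ is proportional to $\sum_kp_kr_k=0$. Thus $w_i\le N$.

Fix an epoch index and a promise $i$. Sum over the slots of that epoch in which $i$ has voted so far, and let $G_t$ be the value of $G$ in slot $t$. By Lemma 2,

$$\frac1{w_i}\exp\Big(\eta_i\sum_t\big(\ell_t(a_t)-\ell_t(k_i)-2G_t\big)\Big)$$

is a nonnegative supermartingale starting at one, when held constant outside the epoch. By Ville's inequality and a union bound, all of these at most $NJ$ processes stay below $NJ/\delta$ with probability at least $1-\delta$.

On this event, the regret in voting slots is at most $16b_i\ln(N^2J/\delta)+2\sum_tG_t$. Every other slot in $S_i$ adds at most one to the regret and at least one to $b_iz_i$. The regret on any initial segment is therefore at most $32\Gamma b_i+2b_iz_i$.

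Apply this bound to the segment without its last slot. No restart has occurred by then, so $z_i\le4\ln(2N)\le4\Gamma$. The last slot adds at most $1\le2\Gamma b_i$. ∎

*Theorem 1:* Let the contexts and losses be arbitrary and possibly adaptive. With probability at least $1-\delta$, whenever the list is supported at scale $\lambda\ge1$ on the stream, BEV satisfies

$$R_t(S_i,k_i)\le168\,\Gamma\lambda B_i\qquad\text{for all }i\text{ and }t\le T.$$

*Proof:* By Lemma 1, the last scale is less than $2\lambda$. The scales therefore sum to less than $4\lambda$. Add the bounds of Lemma 3 over the epochs. ∎

BEV needs neither $\lambda$ nor the supporting control. Since Theorem 1 allows arbitrary contexts, we may also append the slot index or arrival counters to them. Promises can thus refer to time windows, which accommodates concept drift.

## V. The Limits of Local Learning

### A. Extracting control functions from a learner

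Assume independent contexts, and fix any learner. Define

$$B(S,k)=\max\Big\{1,\ \sup_\theta\mathrm E_\theta R_T(S,k)\Big\}\in[1,T].$$

The learner may explore differently in different environments, whereas (1) requires a single control. Moreover, when a classifier is clearly bad, the learner accumulates negative regret to it and can afford to stop exploring it. We handle both difficulties by repeatedly testing the learner with a small gap on the region not yet assigned any exploration.

*Lemma 4:* **Halving the unexplored region.** Let $Q$ be a proper subset of the classifiers, let $b\ge1$, and let $n\ge256b$. Suppose that measurable sets $U_k$, $k\in Q$, satisfy

$$\mu(S\cap U_k)\le n\quad\text{whenever }B(S,k)\le b.$$

Then there are measurable sets $E_k\subseteq U_k$ such that:

(i) $\mu\big((S\cap U_k)\setminus E_k\big)\le n/2$ whenever $k\in Q$ and $B(S,k)\le b$;

(ii) $\sum_{k\in Q}\mu(S\cap E_k)\le2^{16}b\,B(S,j)$ for every $S$ and every $j\notin Q$.

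*Proof:* Set

$$\Delta=\max\Big\{\frac bn,\frac{2^{-12}}b\Big\}\le\frac1{256},\qquad\tau=\frac{2^{-16}}{b\Delta}\le\frac1{16}.$$

In the reference environment $\mathrm P_0$, classifier $k\in Q$ has mean loss $1/2+\Delta$ on $U_k$. All remaining means are $1/2$.

Let $\nu_k(F)$ be the expected number of calls to $k$ at contexts in $F$ under $\mathrm P_0$. Since $\nu_k\le\mu$, it has a density with respect to $\mu$. Define

$$E_k=\{x\in U_k:(d\nu_k/d\mu)(x)\ge\tau\}.$$

For $j\notin Q$,

$$B(S,j)\ge\mathrm E_0R_T(S,j)=\Delta\sum_{k\in Q}\nu_k(S\cap U_k)\ge\Delta\tau\sum_{k\in Q}\mu(S\cap E_k).$$

This proves (ii).

Suppose (i) fails for $(S,k)$. Put $F=(S\cap U_k)\setminus E_k$ and $m=\mu(F)$, so that $128\le n/2<m\le n$. Let $Y$ count the slots with $x_t\in F$ and $a_t\ne k$.

By independence, the number of arrivals to $F$ has variance at most $m$. Chebyshev's inequality shows that it is below $3m/4$ with probability at most $16/m\le1/8$. Also $\nu_k(F)\le\tau m\le m/16$. By Markov's inequality, $k$ is called more than $m/4$ times in $F$ with probability at most $1/4$. Hence

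$$\mathrm P_0(Y\ge m/2)\ge5/8.$$

Suppose the law $\mathrm P_1$ of the observed history in another environment has relative entropy at most $1/32$ with $\mathrm P_0$, in either direction. Pinsker's inequality then gives $\mathrm P_1(Y\ge m/2)\ge1/2$, and so

$$\mathrm E_1Y>n/8. \tag{2}$$

We use the chain rule for relative entropy and the bound $6(u-v)^2$ on the relative entropy between Bernoulli laws with means $u,v\in[1/4,3/4]$.

*Case 1: $\Delta=b/n$.* Obtain $\mathrm P_1$ by lowering the mean of $k$ on $F$ to $1/2-16\Delta$. Then

$$\mathrm{KL}(\mathrm P_0\|\mathrm P_1)\le6(17\Delta)^2\tau n=1734\cdot2^{-16}<1/32,$$

so (2) holds. Each slot counted by $Y$ contributes at least $16\Delta$ to the expected regret. Slots in $S\cap E_k$ contribute at least $-\Delta$, and $\mu(S\cap E_k)<n/2$. On $S\setminus U_k$, classifier $k$ is optimal. Therefore

$$\mathrm E_1R_T(S,k)>2\Delta n-\Delta n/2>b,$$

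contradicting $B(S,k)\le b$.

*Case 2: $\Delta=2^{-12}/b>b/n$.* Obtain $\mathrm P_1$ by raising the mean of every classifier other than $k$ to $1/2+9\Delta$ on $S\cap U_k$. Classifier $k$ is now optimal throughout $S$.

Let $Y'\ge Y$ count the calls to other classifiers in $S\cap U_k$. Each costs $8\Delta$ in expectation, so

$$\mathrm E_1Y'\le b/(8\Delta)<n/8.$$

Only these calls distinguish the two environments. Thus

$$\mathrm{KL}(\mathrm P_1\|\mathrm P_0)\le6(9\Delta)^2\frac b{8\Delta}<61\cdot2^{-12}<1/32.$$

This implies (2), which contradicts $\mathrm E_1Y'<n/8$. ∎

*Theorem 2:* Let the contexts be independent, and put $\Lambda=2^{10}\kappa J$. For every learner there is a single control that supports $(S,k,\Lambda B(S,k))$ under $\mu$, simultaneously for all measurable $S$ and all $k$.

*Proof:* Fix a proper subset $Q$ and a value $b\in\{1,2,\dots,2^{J-1}\}$. Start with $U_k=\mathcal X$ and $n=T$. While $n\ge256b$, apply Lemma 4, remove $E_k$ from $U_k$, and halve $n$. There are at most $J$ steps. The unions $E_k^{Q,b}$ of the removed sets satisfy

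$$\mu(S\setminus E_k^{Q,b})\le256b\qquad\text{if }k\in Q,\ B(S,k)\le b,$$

$$\sum_{k\in Q}\mu(S\cap E_k^{Q,b})\le2^{16}Jb\,B(S,j)\qquad\text{if }j\notin Q.$$

Next we remove the dependence on $Q$. Number the classifiers $0,\dots,K-1$ in binary. Use the $2\kappa$ proper subsets obtained by fixing the value of one bit, and set

$$E_k^b=\bigcap_{Q\ni k}E_k^{Q,b}.$$

Each classifier belongs to $\kappa$ of these subsets. The $\kappa$ subsets that omit it cover all the other classifiers. Hence

$$\mu(S\setminus E_k^b)\le256\kappa b\qquad\text{if }B(S,k)\le b, \tag{3}$$

$$\sum_{j\ne k}\mu(S\cap E_j^b)\le2^{16}\kappa Jb\,B(S,k)\qquad\text{for all }S,k. \tag{4}$$

Define

$$\gamma_k(x)=\max_b\frac{2\,\mathrm I(x\in E_k^b)}{\Lambda b}\in[0,1].$$

Fix $(S,k)$ and write $B=B(S,k)$. Summing (4) over the $J$ values of $b$ gives

$$\int_S\sum_{j\ne k}\gamma_j\,d\mu\le\frac{2^{17}\kappa J^2B}{\Lambda}=2^7JB.$$

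Choose $b$ with $B\le b<2B$. On $E_k^b$ we have $\gamma_k\ge1/(\Lambda B)$. By (3), the indicator term in $c_k(\gamma,\Lambda B)$ integrates to at most $512\kappa B$. The total cost is at most $(2^7J+512\kappa)B\le\Lambda B$. ∎

### B. The frontier

Combining the two directions gives the main result.

*Theorem 3:* Let the contexts be independent, and fix a list of $N$ promises.

(a) If some learner keeps the list at scale $\sigma\ge1$, then some control supports it under $\mu$ at scale $\Lambda\sigma$.

(b) If some control supports it under $\mu$ at scale $\lambda\ge1$, then for any loss process, with probability at least $1-2\delta$, BEV satisfies

$$R_t(S_i,k_i)\le168\,\Gamma(2\lambda+3\Gamma)B_i\qquad\text{for all }i\text{ and }t\le T.$$

Thus BEV, given only the list, is within a factor $O(\Gamma\log K\log T+\Gamma^2)$ of every scale at which any learner can keep it.

*Proof:* Part (a) follows from Theorem 2, because $B(S_i,k_i)\le\sigma B_i$.

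For (b), replace the control by zero wherever $\sum_j\gamma_j(x)>2$. At such a context every cost was greater than one and is now one, so support is preserved.

The realized cost $Z_i$ of promise $i$, computed with budget $\lambda B_i$, is now a sum of independent variables in $[0,3]$. Its mean is at most $\lambda B_i$. Convexity gives

$$\mathrm Ee^{Z_i/3}\le e^{(e-1)\lambda B_i/3}.$$

By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$Z_i\le2\lambda B_i+3\ln(N/\delta)\le(2\lambda+3\Gamma)B_i\qquad\text{for all }i.$$

The list is then supported on the stream at scale $2\lambda+3\Gamma$. Apply Theorem 1. ∎

The option of giving up instances is essential. Take $K=2$ and $m\ge\sqrt n$ disjoint cells with $n$ arrivals each. Let a further set $W$ contain $\sqrt n$ arrivals from every cell. Give each set a budget equal to twice the square root of its size.

The control $1/(2\sqrt n)$ outside $W$ and $1/(2\sqrt{\mu(W)})$ on $W$ supports this list. In contrast, a control that serves every active promise at scale $\lambda$ charges $W$ at least $m/(2\lambda)$. It therefore needs $\lambda\ge\frac12(m/\sqrt n)^{1/4}$.

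## VI. Consequences for Context Types

We first record a simplification. Suppose $\gamma$ supports $(S,k,B)$ for every $k$, and let $u(x)$ be a median of $\gamma_1(x),\dots,\gamma_K(x)$. The average over $k$ of $c_k(\gamma,B)$ is at least $Ku/4+\mathrm I(u<1/B)/2$. Hence

$$\int_S\big(Ku+\mathrm I(u<1/B)\big)\,d\mu\le4B. \tag{5}$$

### A. The price of square-root regret on every set

A learner dedicated to one set with $n$ arrivals can achieve regret $\tilde O(\sqrt{Kn})$ [16]. We determine the worst-case cost of requiring this rate on many sets.

*Corollary 1:* For any $m$ sets and any stream, BEV can guarantee regret $\tilde O(m^{1/4}\sqrt{Kn})$ on every set with high probability. Here $n$ is the set's number of arrivals, which need not be known in advance.

Conversely, let $D\ge2$ and $T\ge KD^{3/2}$. There are i.i.d. contexts in $\{0,1\}^D$ with the following property. Keeping budgets $\sigma\sqrt{K\mu(S)}$, with $\sigma\ge1$, for all classifiers on the $2D$ sets $\{x:x^d=v\}$ requires $\sigma\ge D^{1/4}/(4\Lambda)$.

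*Proof:* For each set and each $0\le l<J$, list its first $2^l$ arrivals as a separate set. This gives $m'=mJ$ sets $h$, each with a size bound $n_h=2^l$. Assign budget $B_h=(m')^{1/4}\sqrt{Kn_h}$ for every classifier.

In each slot, let every coordinate of the control equal the largest active $1/B_h$, and assign the slot to one maximizer $h$. Fix a listed set $g$, and let $v_h$ count its slots assigned to $h$. Since $v_h\le n_h$ and $\sum_hv_h\le n_g$, its cost is at most

$$K\sum_h\frac{v_h}{B_h}\le(m')^{-1/4}\sqrt K\sum_h\sqrt{v_h}\le B_g.$$

Apply Theorem 1 with $\lambda=1$, using the prefix with $n\le2^l<2n$.

For the converse, let $x_t$ be uniform over the $D$ unit vectors. Put $\lambda=\Lambda\sigma$, $n=T/D$ and $B=\lambda\sqrt{Kn}$. By Theorem 3(a), inequality (5) holds for all listed sets at scale $\lambda$.

If $n\le4B$, then $\lambda\ge\frac14\sqrt{n/K}\ge D^{1/4}/4$. Otherwise, (5) forces $u\ge1/B$ at every unit vector. Applying (5) to $\{x:x^1=0\}$ then gives $KT/(2B)\le4\lambda\sqrt{KT}$, so $\lambda^2\ge\sqrt D/8$. ∎

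With full feedback, the corresponding dependence on $D$ is only logarithmic [4].

### B. All resolutions of continuous contexts

Let the contexts be i.i.d. in $[0,1]^D$, with uniform marginals and arbitrary dependence between types. For every type, list all dyadic cells with $n=T2^{-l}\ge1$ expected arrivals. Give each such cell budget $\beta(n)\ge1$ for every classifier. Define

$$\beta_u(n)=Kun+\min\{n,1/u\},\qquad u\in[0,1],$$

where $1/0=\infty$.

*Corollary 2:* If $\beta\ge\beta_u$ at these sizes for some $u$, BEV meets all budgets within a factor $O(\Gamma^2)$, with probability at least $1-2\delta$. If any learner keeps the budgets, then $16\Lambda\beta\ge\beta_u$ at these sizes for some $u$.

*Proof:* The constant control $u$ supports the budgets $\beta_u$, so Theorem 3(b) gives the first claim.

For the second, apply (5) with $B=\Lambda\beta(n)$, and let $\bar u$ be a median of $u(x_t)$. At each level, some type-1 cell has at least half its mass in $\{u\ge\bar u\}$. This gives $K\bar un\le8B$.

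Some type-1 cell also has at least half its mass in $\{u\le\bar u\}$. For that cell, either $1/\bar u\le B$ or $n\le8B$. Adding the two bounds gives $\beta_{\bar u}(n)\le16B$. ∎

Up to logarithms, this frontier has one parameter. It depends neither on $D$ nor on the dependence between the types.

### C. Streams with the similarity property

Finally, let the stream be i.i.d., and let $\theta_k^d(v)=\mathrm E[\ell_t(k)\mid x_t^d=v]$. Assume the similarity property of [1],

$$|\theta_k^d(v)-\theta_k^d(v')|\le L|v-v'|^\alpha,$$

with known $\alpha$. For $T\ge K$, divide each axis into $m=\lceil(T/K)^{1/(2\alpha+1)}\rceil$ equal cells. The next bound needs only a constant control and a standard discretization. We include it for comparison with [1].

*Corollary 3:* With a suitable list, BEV satisfies, for every type $d$ and every union $C$ of its cells,

$$\mathrm E\sum_t\mathrm I(x_t^d\in C)\Big(\ell_t(a_t)-\min_k\theta_k^d(x_t^d)\Big)=\tilde O\Big((1+L)\,\omega\,K^{\frac\alpha{2\alpha+1}}T^{\frac{\alpha+1}{2\alpha+1}}\Big),$$

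where $\omega=\mathrm P(x_t^d\in C)+|C|$ and $|C|$ is the length of $C$. The dependence on $D$ is logarithmic.

*Proof:* Split the arrivals to each cell into blocks of $n=\lceil T/m\rceil$. Give each block budget $\sqrt{Kn}$ for every classifier. There are at most $DKm^2$ promises, and the constant control $1/\sqrt{Kn}$ supports them on every stream.

The expected number of nonempty blocks in $C$ is at most $m\omega$. On each cell, compare with the classifier that is marginally best at its center. Theorem 1 with $\delta=1/T$ bounds this expected regret by $O(\Gamma\omega\sqrt{KmT})$. Similarity adds at most $2Lm^{-\alpha}T\omega$. Substituting $m$ gives the result. ∎

If the joint accuracies depend on one unknown type, taking $C=[0,1]$ for that type bounds the regret to the optimal policy. It therefore also bounds the single-learner regret defined in [1]. For $\alpha=1$, the exponent is $2/3$, compared with approximately $0.78$ stated there.

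## VII. Conclusion

For a single learner with bandit feedback and independent contexts, condition (1) characterizes the attainable finite lists of local regret guarantees up to logarithmic factors. Any learner's guarantees can be matched by deterministic control functions, and BEV finds suitable controls online. We have not determined the sharp logarithmic factors, or the frontier when the losses must also satisfy a smoothness condition.
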